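# Identifying the Order of an Analytic Nonlinear Plant via Regressor Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the order of a nonlinear plant can be identified in finite time from one noisy response to a fixed input, without parameterizing the plant. The plant is any SISO analytic control-affine system that is strongly accessible and observable and whose response is bounded. It may be chaotic. For a plant of order $n$, every analytic quasi-periodic input with at least $2n-1$ rationally independent frequencies suffices, and for $n\ge2$ some such input with $2n-2$ frequencies does not. The order is revealed by a gap in the excitation of polynomial regressors of high degree, and one threshold detects this gap for all plants. The identifier succeeds almost surely under white measurement noise of any known intensity. Its size grows with time, and we make no claim of efficiency.

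## 1 Introduction

An adaptive observer that is larger than its plant loses persistent excitation (PE). Ghadieh and Broucke [1] showed that for a stable linear plant this loss follows a definite pattern, called regressor redundancy, and they used it to identify the order in finite time; see also [2]. Their scheme needs a bound on the order and a threshold below a level that depends on the plant. Their motivation is model learning in the brain, where plants are seldom linear and their equations are not given. For such plants no finite regressor need lose PE, so there may be no rank to compute. We ask whether loss of excitation still determines the order, and how many input frequencies this takes.

For linear plants the relation between frequencies and excitation is classical [3]. For analytic plants, realization theory relates the state dimension to the order of input-output equations valid for all inputs [4, 5]. From a single record, the order is usually estimated by Lipschitz quotients or false nearest neighbors [6, 7], with empirical thresholds. Recent guarantees for analytic systems assume a known finite dictionary and random inputs [8, 9]. Ranks of moment matrices give the dimension of data lying on an algebraic set [10], but the input-output relation of an analytic plant need not be algebraic. We know of no earlier procedure proved to recover the order of a general analytic plant from its response to a multisine.

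We replace the rank by a rate. Consider the monomials of degree at most $D$ in the first few derivatives of the input and output. Suppose the plant is strongly accessible and observable, its response is bounded, and the input has at least $2n-1$ independent frequencies. We prove that the excitation level is at least $D^{-CD}$ until the regressor overparameterizes the plant, and at most $\exp(-cD^{1+1/(2n)})$ from then on. This yields an identifier with no tuning to the plant, and one input with infinitely many frequencies serves all orders.

The lower bound is the main difficulty, because the response may lie on a set with no smoothness. We prove it by combining a Wronskian argument with the semialgebraic selection used by Katz and Rogers [11] for the Kakeya problem. The upper bound uses the auxiliary polynomials of transcendence theory, as in [12].

## 2 Background

We write $\mathcal L_f$ for the Lie derivative along $f$ of a function, vector field, or one-form. Lebesgue measure is denoted $\operatorname{vol}$. For a polynomial $P$, $\|P\|$ is the Euclidean norm of its coefficients. The letters $C,c$ denote positive constants that may change between lines. They may depend on the plant, its initial state, the input, and the noise intensity, but not on time or on the degree $D$.

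We use three known results.

**(F1)** [13] Fix a first-order formula over the reals, except for the polynomials that appear in it. If these have degree at most $\Lambda\ge2$, the set it defines is semialgebraic and has at most $\Lambda^C$ connected components, where $C$ depends only on the formula. A semialgebraic map on $\Pi\subset\mathbb R^d$ is $C^1$ on an open set $\Pi'\subset\Pi$ with $\operatorname{vol}(\Pi\setminus\Pi')=0$.

**(F2)** [14] Let $\mathcal B\subset\mathbb R^d$ be a cube and let $S\subset\mathcal B$ have positive volume. If $\deg P\le D$, then
$$\sup_{\mathcal B}|P|\le\big(4d\operatorname{vol}\mathcal B/\operatorname{vol}S\big)^D\sup_S|P|.$$

**(F3)** (Arnold and Moser; see [15].) Let $\nu\in\mathbb R^N$ be Diophantine and let $Q$ be an analytic vector field on the $N$-torus. For small $\varepsilon$ there are $\omega\in\mathbb R^N$ and an analytic diffeomorphism $\Psi$ such that $\Psi(\nu t)$ solves $\dot\phi=\omega+\varepsilon Q(\phi)$. As $\varepsilon\to0$, $\omega\to\nu$ and $\Psi\to\mathrm{id}$ in $C^1$.

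### 2.1 Rank of an Input

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^N$, where $N\le\infty$, with its Haar probability measure.

**Definition 1.** Let $u(t)=U(\nu t)$, where $U:\mathbb T\to\mathbb R$ and the entries of $\nu$ are rationally independent. For finite $N$, $u$ has *rank $N$* if $U$ is analytic and its $N$ partial derivatives are linearly independent over $\mathbb R$. It has *infinite rank* if $N=\infty$, $\nu$ is bounded, and $U=\sum_k a_k\cos\phi_k$ with $0<|a_k|\le C2^{-k}$. ◁

The rank of a finite multisine is the dimension over $\mathbb Q$ of the span of its frequencies. The input $\sum_k2^{-k}\cos(e^{-k}t)$ has infinite rank.

For an integer $D\ge2$, cut each of the first $\min\{N,2D^2\}$ circles of $\mathbb T$ into $\lceil e^{D^2}\rceil$ equal arcs. This partitions $\mathbb T$ into *cells* with two properties. The first follows from Definition 1 and the second from the Kronecker–Weyl theorem.

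**(C1)** If $\phi,\phi'$ lie in one cell, then $U(\phi+\nu t)$ and $U(\phi'+\nu t)$ differ by at most $Ce^{-D^2}$, as do their time derivatives up to any fixed order.

**(C2)** There is $L_D\ge e^{D^4}$, depending only on $D$ and $\nu$, such that on every interval of length $L_D$, the fraction of time that $\nu t$ spends in any cell is at most twice the measure of that cell.

## 3 Problem Statement

Consider the SISO plant
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in X.\tag{1}$$
Its order is $n=\dim X\ge1$.

**Assumption 1.** The following hold.

- **(A1)** $X$ is a connected real analytic manifold, and $f,g,h$ are analytic.
- **(A2)** As $r\ge0$ and $v_i\in\{f,g\}$ vary, the vector fields $\mathcal L_{v_1}\cdots\mathcal L_{v_r}g$ span the tangent space at every point, and the one-forms $\mathcal L_{v_1}\cdots\mathcal L_{v_r}dh$ span the cotangent space at some point.
- **(A3)** The response $x(t)$, $t\ge0$, stays in a compact set.
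- **(A4)** $n$, $X$, $f$, $g$, $h$, and $x(0)$ are unknown.
- **(A5)** We observe $u$ and $Y$, where $dY=y\,dt+\varsigma\,d\mathsf B$, $\mathsf B$ is a standard Brownian motion, and $\varsigma\ge0$ is known.
- **(A6)** The input has known frequencies and rank $N\ge2n-1$, possibly infinite. ◁

Condition (A2) consists of the strong accessibility and observability rank conditions. For a linear plant it says that the realization is minimal.

**Problem 1.** Under Assumption 1, construct a causal estimate $\hat n(t)$ that almost surely equals $n$ after a finite time. The construction may depend only on the input and on $\varsigma$. ◁

## 4 Overparameterized Regressor

For $k\ge1$ define
$$w_k=(y,\dot y,\dots,y^{(k-1)},u,\dot u,\dots,u^{(k-2)})\in\mathbb R^{2k-1}.$$
This vector is a function of the $n+k-1$ variables $(x,u,\dots,u^{(k-2)})$. It has more entries than variables exactly when $k>n$, and we then call it *overparameterized*. In this section we study the critical case $k=n$ under Assumption 1. Throughout, $d:=2n-1$.

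Let $u_i$ be a variable standing for $u^{(i)}$, and set
$$\nabla=\mathcal L_f+u_0\mathcal L_g+\sum_{i\ge0}u_{i+1}\frac{\partial}{\partial u_i},\qquad y_i=\nabla^ih,\qquad b_i=\nabla^ig.$$
Along solutions, $y^{(i)}=y_i$. Let $z=(x,u_0,\dots,u_{n-2})$, which ranges over the $d$-dimensional manifold $Z=X\times\mathbb R^{n-1}$, and define
$$\Delta(z)=\det\big[\,d_xy_i\cdot b_j\,\big]_{0\le i,j<n}.$$
For a linear plant this is a Hankel determinant, up to sign. The first lemma is a known consequence of (A2) [5, 16]; we include a proof.

**Lemma 1.** The analytic function $\Delta$ is not identically zero. ◁

Let $K$ be the closure of $\{(x(t),\nu t):t\ge0\}$ in $X\times\mathbb T$. It is compact and forward invariant. A point $(x,\phi)\in K$ determines the solution of (1) that starts at $x$ with input $U(\phi+\nu t)$. We call these solutions *$K$-trajectories*. They are analytic in $t$.

**Lemma 2.** If an analytic function on $Z$ vanishes on a time interval along a $K$-trajectory, then it is identically zero. ◁

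Write $\phi=(\theta,\chi)$, where $\theta$ holds the first $d$ phases. For $(x,\theta,\chi)$ near $K$ and $\tau\in[0,1]$, let $W_\tau(x,\theta,\chi)\in\mathbb R^d$ be the value of $w_n$ at time $\tau$ on the corresponding solution. The next lemma says that no $d$-parameter family of solutions can keep $w_n$ inside a hypersurface, however the initial state depends on the phases.

**Lemma 3.** Let $(x,\theta,\chi)\in K$ and let $V\subset T_xX\times\mathbb R^d$ be any subspace of dimension $d$. For some $\tau\in[0,1]$, the derivative of $W_\tau$ with respect to $(x,\theta)$ is invertible on $V$. ◁

## 5 Regressor Redundancy

Let $\Xi_{k,D}(t)$ be the vector of all monomials of degree at most $D$ in $w_k(t)$. For an interval $I\subset[0,\infty)$, define
$$R_{k,D}(I)=\frac1{|I|}\int_I\Xi_{k,D}\,\Xi_{k,D}^{\mathsf T}\,dt,\qquad \sigma_{k,D}(I)=\lambda_{\min}\big(R_{k,D}(I)\big).$$
The *excitation level* $\sigma_{k,D}(I)$ is the least mean square of a residual $P(w_k)$ with $\deg P\le D$ and $\|P\|=1$. It is nonincreasing in $k$.

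**Definition 2.** Let $\sigma_{\rm tol}(D)=\exp(-D\log^2D)$. We say $w_k$ is *redundant* if $\sigma_{k,D}(I)\le\sigma_{\rm tol}(D)$ for all large $D$ and all intervals $I$ of length $L_D$. ◁

**Example 1.** The plant $\dot y=-y+\sin y+u$ satisfies no polynomial identity in $w_2=(y,\dot y,u)$. Replacing $\sin y$ by its Taylor polynomial bounds the residual by $C^D/D!$, which is too weak to establish redundancy. Theorem 5 shows that implicit relations $P(y,\dot y,u)\approx0$ achieve $\exp(-cD^{3/2})$. ◁

To bound excitation from below, we show that a residual that is small along the response is small on a set of appreciable volume. The tool is the following lemma.

**Lemma 4.** Let $Q\subset\mathbb R^n\times\mathbb R^d$ and $\mathcal B\subset\mathbb R^d$ be closed cubes. Let $E_1,\dots,E_J:Q\to\mathbb R^d$ and $P:\mathbb R^d\to\mathbb R$ be polynomial of degree at most $\Lambda\ge2$. Suppose that at every point of $Q$ and for every $d$-dimensional subspace $V$,
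$$\max_j\big|\det(dE_j|_V)\big|\ge c_0>0,\tag{2}$$
using an orthonormal basis of $V$. For $\delta\ge0$ let $S=\{w\in\mathcal B:|P(w)|\le\delta\}$. Let $\Pi$ be the set of $\theta$ for which some $(x,\theta)\in Q$ satisfies $E_j(x,\theta)\in S$ for all $j$. Then
$$c_0\operatorname{vol}\Pi\le\Lambda^C\operatorname{vol}S,$$
where $C$ depends only on $n,d,J$. ◁

We can now locate the boundary between redundancy and non-redundancy.

**Theorem 5.** Suppose Assumption 1 holds. There are $C,c,D_0>0$ such that for all $D\ge D_0$ and all intervals $I\subset[0,\infty)$ of length $L_D$:

a) if $k\le n$, then $\sigma_{k,D}(I)\ge D^{-CD}$;

b) if $k>n$, then $\sigma_{k,D}(I)\le\exp(-cD^{1+1/(2n)})$.

In particular, $w_k$ is redundant if and only if $k>n$. ◁

The constants depend on the plant, but $D\log^2D$ eventually lies between the two exponents whatever their values. This is why the threshold needs no tuning.

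## 6 Adaptive Identification

The identifier runs in stages $D=2,3,\dots$. Stage $D$ occupies $[t_D,t_{D+1}]$, where $t_2=0$ and $t_{D+1}=t_D+1+L_D$. Averages are taken over $I_D=[t_D+1,t_{D+1}]$. The stage contains an observer and a detector for each $k=1,\dots,D$.

### 6.1 Observer

Let $\ell=e^{D^2}$. Let $F$ be the companion matrix of $(s+\ell)^k$, with ones above the diagonal, and let $G=(0,\dots,0,\ell^k)^{\mathsf T}$. We use the filters of Kreisselmeier [17], together with the covariance of the filtered noise:
$$d\xi_1=F\xi_1\,dt+G\,dY,\qquad\dot\xi_2=F\xi_2+Gu,\qquad\dot\Sigma=F\Sigma+\Sigma F^{\mathsf T}+\varsigma^2GG^{\mathsf T}.\tag{3}$$
All states are zero at $t_D$. The estimate $\hat w_k$ of $w_k$ consists of $\xi_1$ and the first $k-1$ entries of $\xi_2$.

### 6.2 Redundancy Detector

Noise biases the monomials of $\hat w_k$. As in polynomial regression with errors in the variables [18], we replace them by Hermite polynomials. For multi-indices $\gamma$, define $H_\gamma(t)$ by
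$$\sum_\gamma H_\gamma(t)\frac{\lambda^\gamma}{\gamma!}=\exp\Big(\lambda^{\mathsf T}\hat w_k(t)-\tfrac12\lambda^{\mathsf T}\Sigma(t)\lambda\Big),\tag{4}$$
where $\Sigma$ is padded with zeros in the input coordinates. The detector computes
$$\hat R_{k,D}=\Big[\frac1{L_D}\int_{I_D}H_{\gamma+\gamma'}\,dt\Big]_{|\gamma|,|\gamma'|\le D}.\tag{5}$$

**Lemma 6.** Suppose Assumption 1 holds and fix $k$. Almost surely, $\|\hat R_{k,D}-R_{k,D}(I_D)\|\le e^{-D^2/2}$ for all large $D$. ◁

At the end of the stage we set
$$\rho_k=\begin{cases}1,&\lambda_{\min}(\hat R_{k,D})>\sigma_{\rm tol}(D),\\0,&\text{otherwise},\end{cases}\qquad\hat n=\sum_{k=1}^D\rho_1\cdots\rho_k,\tag{6}$$
and hold these values through the next stage.

### 6.3 Parameter Estimate

If $\hat n<D$, let $\hat m$ be the least $m\le D$ for which the block of $\hat R_{\hat n+1,D}$ with $|\gamma|,|\gamma'|\le m$ has an eigenvalue at most $\sigma_{\rm tol}(D)$. Let $\hat P$ be the polynomial whose coefficients form a unit eigenvector for the smallest eigenvalue of that block.

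## 7 Main Results

### 7.1 Recovery of the Plant Order

**Theorem 7.** Suppose Assumption 1 holds and consider the identifier (3)–(6). Almost surely there is a finite time $T$ such that $\hat n(t)=n$ for all $t\ge T$. In particular, one input of infinite rank and one identifier recover the order of every plant satisfying (A1)–(A3). ◁

The rank required in (A6) cannot be lowered, whatever identifier is used.

**Theorem 8.** For every $n\ge2$ there are an input of rank $2n-2$ and two plants satisfying (A1)–(A3), of orders $n-1$ and $n$, whose outputs from suitable initial states coincide for all $t\ge0$. ◁

### 7.2 Recovery of Plant Parameters

A *polynomial input-output equation* is a nonzero polynomial $P$ such that $P(w_{n+1})=0$ for all initial states and smooth inputs. One exists whenever $X\subset\mathbb R^n$ and $f,g,h$ are rational, because $2n+1$ rational functions of $2n$ variables are algebraically dependent. For a linear plant, the equation of least degree lists the coefficients of the transfer function.

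**Theorem 9.** Suppose Assumption 1 holds and the plant has a polynomial input-output equation. Let $P^\star$ be one of least degree $m^\star$, with $\|P^\star\|=1$. Then $P^\star$ is unique up to sign. Almost surely, for all large $D$, we have $\hat m=m^\star$ and $\min_\pm\|\hat P\pm P^\star\|\le Ce^{-D^2/2}$. ◁

**Remark 1.** These results establish identifiability and do not give a practical design. The bandwidths, windows, and numbers of states grow without bound, and the identifier does not know when $T$ has passed. The parameter convergence obtained here is slower than the exponential convergence in [1]. Process noise is not covered. The input in Theorem 8 may have infinitely many harmonics, and we leave open whether a smaller rank suffices for finite multisines. ◁

## 8 Examples

Consider the pendulum $\ddot\vartheta+a\dot\vartheta+q(\vartheta)=u$ on the cylinder, with output $y=h(\vartheta)$. Here $a>0$, the functions $q,h$ are unknown, analytic and $2\pi$-periodic, and $h$ is not constant. The fields $g$ and $[f,g]$ span everywhere, and $dh$ and $\mathcal L_fdh$ span wherever $h'\ne0$. Damping bounds the velocity. Hence $\cos t+\cos\sqrt2t+\cos\sqrt3t$, at any nonzero amplitude, yields $\hat n=2$ in finite time, whether the pendulum oscillates or tumbles.

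The same input serves the FitzHugh–Nagumo neuron $\dot y=y-y^3/3-r+u$, $\dot r=\epsilon(y+a-br)$, with $\epsilon,b>0$. The same two fields and two forms verify (A2), and the Lyapunov function $y^2+r^2/\epsilon$ gives (A3). Here Theorem 9 also recovers the input-output equation, without prior knowledge of its order or degree.

## 9 Proofs

### 9.1 Proof of Lemma 1

Work in a connected chart containing a point where the one-forms in (A2) span. Let $\mathbb F$ be the fraction field of the ring of polynomials in $u_0,u_1,\dots$ with coefficients analytic in $x$. Let $\mathcal V$ be the $\mathbb F$-span of all the $b_i$. By the Leibniz rule, $\nabla\mathcal V\subset\mathcal V$, and once some $b_i$ lies in the span of its predecessors, so do all later ones. Hence $b_0,\dots,b_{n-1}$ span $\mathcal V$.

Write $\partial_j=\partial/\partial u_j$. For $j\ge n$, $\partial_j$ annihilates these generators and therefore preserves $\mathcal V$. We have
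$$[\partial_j,\nabla]=\partial_{j-1}\quad(j\ge1),\qquad[\partial_0,\nabla]=\mathcal L_g.$$
By downward induction, $\mathcal V$ is preserved by every $\partial_j$ and by $\mathcal L_g$, and hence by $\mathcal L_f$. It therefore contains all the vector fields in (A2), so $\det(b_0,\dots,b_{n-1})\not\equiv0$.

The same argument applies to $\nabla^idh=d_xy_i$. Thus $\Delta$ is the product of two nonzero analytic determinants. ∎

### 9.2 Proof of Lemma 2

The argument is an induction on brackets, modeled on the proof of Hörmander's theorem in [19].

Put $v=u^{(n-1)}$, so that $\dot z=\bar f(z)+\bar g(z)v$. If $n=1$, then $(\bar f,\bar g)=(f,g)$. Otherwise
$$\bar f=f+u_0g+\sum_{i<n-2}u_{i+1}\partial_i,\qquad\bar g=\partial_{n-2}.$$
Successive brackets of $\bar g$ with $\bar f$ give all the $\partial_i$ and then $g$, up to sign. The module generated by the Lie algebra of $\bar f,\bar g$ therefore also contains $f$, and it is closed under brackets. By (A2), this Lie algebra spans every tangent space of $Z$.

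Let $\mathcal J(\phi)\in\mathbb R^d$ be the value of $(v,\dot v,\dots,v^{(d-1)})$ at phase $\phi$. We claim that $\mathcal J$ pulls null sets back to null sets. Along an orbit, $\det(\partial\mathcal J/\partial\theta)$ is the Wronskian of the analytic functions
$$\frac{d^{n-1}}{dt^{n-1}}\,\frac{\partial U}{\partial\theta_i}(\phi+\nu t),\qquad i=1,\dots,d.$$
Suppose a combination with coefficients $c_i$ vanishes. Then $\sum c_i\,\partial U/\partial\theta_i$ is a bounded polynomial in $t$ along a dense orbit, so it is constant on $\mathbb T$. Its mean is zero, so all $c_i=0$ by Definition 1. Hence the Wronskian has only isolated zeros on each orbit. By invariance of Haar measure, its zero set in $\mathbb T$ is null. The claim follows from the inverse function theorem in $\theta$ and Fubini's theorem in $\chi$.

The function in the lemma vanishes for all $t\ge0$ by analyticity. It therefore vanishes on some compact minimal invariant set $K_0\subset K$, which projects onto $\mathbb T$. Let $\mathcal I$ be the space of analytic functions on $Z$ that vanish along all trajectories in $K_0$. For $\psi\in\mathcal I$,
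$$\mathcal L_{\bar f}\psi+v\,\mathcal L_{\bar g}\psi=0\quad\text{on }K_0.\tag{7}$$

Suppose the relatively open set $O\subset K_0$ where $\mathcal L_{\bar g}\psi\ne0$ is nonempty. On $O$ we have $v=\kappa(z)$, where $\kappa=-\mathcal L_{\bar f}\psi/\mathcal L_{\bar g}\psi$. Differentiating along trajectories gives $v^{(j)}=\mathcal L^j_{\bar f+\kappa\bar g}\kappa(z)$. Thus, on $O$, $\mathcal J(\phi)$ lies in a smooth image of the $(d-1)$-dimensional manifold $\{\psi=0,\ \mathcal L_{\bar g}\psi\ne0\}$. This image is null, so the projection of $O$ to $\mathbb T$ is null. By minimality, finitely many time translates of $O$ cover $K_0$. Then $\mathbb T$ is null, a contradiction.

Hence $\mathcal L_{\bar g}\psi\in\mathcal I$, and (7) gives $\mathcal L_{\bar f}\psi\in\mathcal I$. So $\mathcal I$ is preserved by a Lie algebra that spans every tangent space. All derivatives of any $\psi\in\mathcal I$ therefore vanish at a point, and $\psi\equiv0$ because $Z$ is connected. ∎

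### 9.3 Proof of Lemma 3

By Lemmas 1 and 2, there is an open interval in $(0,1)$ on which $\Delta\ne0$ and the trajectory stays in one chart. A vector $(\delta x(0),\delta\theta)$ produces variations that satisfy, on this interval,
$$\delta\dot x=A\,\delta x+b_0\,\delta u,\qquad\delta u=\sum_i\delta\theta_i\frac{\partial U}{\partial\theta_i}(\phi+\nu t),$$
where $A=\partial_x(f+ug)$. Also $b_{i+1}=\dot b_i-Ab_i$.

We pass to the controller form of this time-varying system [20]. Define $q_0(t)$ by $q_0^{\mathsf T}b_i=0$ for $i<n-1$ and $q_0^{\mathsf T}b_{n-1}=1$. Set $q_{j+1}=\dot q_j+A^{\mathsf T}q_j$. Since
$$\tfrac d{dt}(q_j^{\mathsf T}b_i)=q_{j+1}^{\mathsf T}b_i+q_j^{\mathsf T}b_{i+1},$$
induction gives $q_j^{\mathsf T}b_i=0$ for $i+j<n-1$ and $q_j^{\mathsf T}b_i=(-1)^j$ for $i+j=n-1$. In particular, $q_0,\dots,q_{n-1}$ are independent.

Let $\eta=q_0^{\mathsf T}\delta x$. Then $\eta^{(j)}=q_j^{\mathsf T}\delta x$ for $j<n$. For $j\ge0$, $\eta^{(n+j)}$ equals $(-1)^{n-1}\delta u^{(j)}$ plus a combination of $\delta x$ and lower derivatives of $\delta u$. Hence $(\eta,\dots,\eta^{(d-1)})$ is an invertible linear function of $\delta z=(\delta x,\delta u,\dots,\delta u^{(n-2)})$. So is $\delta w_n$, because $\Delta\neq0$.

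If $\eta$ vanishes on the interval, so do $\delta x$ and $\delta u$. Analyticity and Definition 1 then give $\delta\theta=0$, and consequently $\delta x(0)=0$. A basis of $V$ therefore produces $d$ linearly independent analytic functions $\eta_1,\dots,\eta_d$. Their Wronskian is nonzero at some $\tau$, and at that time the map $V\to\delta w_n(\tau)$ is invertible. ∎

### 9.4 Proof of Lemma 4

For $\theta\in\Pi$ the admissible $x$ form a nonempty compact set. Let $s(\theta)$ be its lexicographically least element. The graph of $s$ is defined by a fixed first-order formula in polynomials of degree at most $\Lambda^2$. By (F1), $s$ is $C^1$ on an open set $\Pi'\subset\Pi$ of full volume.

Let $\Phi_j(\theta)=E_j(s(\theta),\theta)\in S$. The map $\theta\mapsto(s(\theta),\theta)$ does not decrease $d$-dimensional volume, so (2) gives $\sum_j|\det d\Phi_j|\ge c_0$ on $\Pi'$.

A point of $\Pi'$ where $d\Phi_j$ is invertible is isolated in its fiber. Each fiber is again defined by a fixed formula, so by (F1) it has at most $\Lambda^C$ isolated points. The area formula now gives
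$$c_0\operatorname{vol}\Pi\le\sum_j\int_{\Pi'}|\det d\Phi_j|\,d\theta\le J\Lambda^C\operatorname{vol}S.$$
Increasing $C$ absorbs $J$. ∎

### 9.5 Proof of Theorem 5

By monotonicity, it suffices to treat $k=n$ and $k=n+1$. Throughout, $D$ is large.

**Part a).** *Step 1: Polynomial approximation of the flow.* Fix a point of $K$ and take local coordinates $(x,\theta)$ around it. By Lemma 3 and compactness of the Grassmannian, there are finitely many times $\tau_j\in[0,1]$ such that on each $d$-dimensional subspace some $dW_{\tau_j}$ is invertible.

Solutions depend analytically on $(x,\theta)$ and continuously on $\chi$. Hence, for $\chi$ in a neighborhood $O$, the maps $W_{\tau_j}(\cdot,\cdot,\chi)$ are holomorphic and uniformly bounded on a fixed complex ball. Let $E_{j,\chi}$ be their Taylor polynomials of degree $D^2$ at the center. By Cauchy's estimates, on a sufficiently small concentric real cube $Q$,
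$$\|E_{j,\chi}-W_{\tau_j}(\cdot,\cdot,\chi)\|_{C^1(Q)}\le Ce^{-D^2}.\tag{8}$$
After shrinking $Q$ and $O$, the maps $E_{j,\chi}$ satisfy (2) for all $\chi\in O$ and all large $D$, with a fixed $c_0>0$.

Call $\frac12Q\times O$ a *patch*, where $\frac12Q$ is the concentric cube of half the size. Cover $K$ by $r$ patches, and let $\mathcal T$ be the finite set of all their times $\tau_j$. The patches and times do not depend on $D$ or $I$.

*Step 2: Phases with a small residual.* Write $\sigma=\sigma_{n,D}(I)$ and $L=L_D$. Let $P$ attain $\sigma$, with $\|P\|=1$, and put $\delta=2\sqrt{|\mathcal T|\sigma}$. By Chebyshev's inequality, $|P(w_n(t))|>\delta$ on a subset of $I$ of measure at most $L/(4|\mathcal T|)$. Therefore
$$|P(w_n(t+\tau))|\le\delta\quad\text{for all }\tau\in\mathcal T\tag{9}$$
holds on a subset of $I$ of measure at least $L-1-L/4\ge L/2$.

For a part of these times of measure at least $L/(2r)$, the point $(x(t),\nu t)$ lies in one patch. By (C2), the cells visited at those times have total measure at least $1/(4r)$. Each cell is the product of a $\theta$-cell and a $\chi$-cell. Hence there is one $\chi$-cell whose visited $\theta$-cells have total measure at least $1/(4r)$. Keep only the times belonging to this $\chi$-cell, and let $\chi_*\in O$ be the value of $\chi$ at one of them.

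*Step 3: From phases to volume.* Let $t$ be a retained time, and let $\theta$ be any point of its $\theta$-cell. Then $(x(t),\theta)\in Q$, and $(\theta,\chi_*)$ lies in the same cell as $\nu t$. By (C1), Gronwall's inequality, and (8),
$$|E_{j,\chi_*}(x(t),\theta)-w_n(t+\tau_j)|\le Ce^{-D^2}.$$
Fix a cube $\mathcal B$ containing $[-1,1]^d$ and the unit neighborhood of the range of $w_n$. On $\mathcal B$, the Lipschitz constant of $P$ is at most $C^D$. By (9), every $E_{j,\chi_*}(x(t),\theta)$ lies in
$$S=\{w\in\mathcal B:|P(w)|\le\delta+e^{-D^2/2}\}.$$
Lemma 4 applies with $\Lambda=D^2$ and $\operatorname{vol}\Pi\ge1/(4r)$. It gives $\operatorname{vol}S\ge D^{-C}$.

*Step 4: From volume to excitation.* By (F2),
$$\sup_{\mathcal B}|P|\le D^{CD}\big(\delta+e^{-D^2/2}\big).$$
Parseval's identity shows that $|P|\ge1$ somewhere on the complex unit polydisc. By Bernstein's inequality, a polynomial of degree $D$ in one variable is bounded on the unit disc by $(1+\sqrt2)^D$ times its maximum on $[-1,1]$. Applying this in each variable gives $\sup_{\mathcal B}|P|\ge(1+\sqrt2)^{-dD}$. Thus $\delta\ge D^{-CD}$, which proves a).

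**Part b).** We have $w_{n+1}=\Theta(x,u,\dots,u^{(n-1)})$, where $\Theta$ is analytic on the $2n$-dimensional manifold $X\times\mathbb R^n$ and its argument stays in a compact set. Cover this set by $r$ coordinate balls such that $\Theta$ is holomorphic and bounded on the concentric complex balls of $e$ times the radius.

Requiring $P\circ\Theta$ to vanish to order $M$ at all the centers imposes at most $rM^{2n}$ linear conditions. A polynomial of degree at most $D$ has more than $D^{2n+1}/(2n+1)!$ coefficients. Hence there is a solution with $\|P\|=1$ and $M=\lfloor cD^{1+1/(2n)}\rfloor$.

On the large balls, $|P\circ\Theta|\le C^D$. The Schwarz lemma on complex lines through the centers gives $|P(w_{n+1}(t))|\le C^De^{-M}$ for all $t\ge0$. This proves b). ∎

### 9.6 Proof of Lemma 6

Write $\hat w_k=\bar w+\tilde w$, where $\bar w$ is the noise-free part and $\tilde w$ is centered Gaussian with covariance $\Sigma$. The impulse response of the $(i+1)$-th filter state is $\kappa^{(i)}$, where $\kappa(t)=\ell^kt^{k-1}e^{-\ell t}/(k-1)!$. It satisfies
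$$|\kappa^{(i)}(t)|\le C\ell^{i+1}e^{-\ell t/2},\qquad 0\le i<k.\tag{10}$$

Each derivative of $y$ and $u$ is bounded, by (A3). Integrate the convolution by parts $i$ times. The boundary terms at lag zero vanish, and for $t\in I_D$ those at lag $t-t_D\ge1$ are $O(\ell^ke^{-\ell/2})$. Since $\kappa$ is a probability density with mean $k/\ell$, we obtain $|\bar w-w_k|\le C/\ell$ on $I_D$. By (4), $\mathbb EH_\gamma=\bar w^\gamma$, so
$$|\mathbb EH_\gamma-w_k^\gamma|\le C^De^{-D^2},\qquad|\gamma|\le2D.\tag{11}$$

Let $\Gamma=\mathbb E\,\tilde w(t)\tilde w(t')^{\mathsf T}$. By (10), $\|\Gamma\|\le C\ell^{2k}e^{-|t-t'|}$. By (4), $\mathbb E[H_\gamma(t)H_\gamma(t')]$ is the derivative $\partial_\lambda^\gamma\partial_{\lambda'}^\gamma$ at zero of
$$\exp\big(\lambda^{\mathsf T}\bar w(t)+\lambda'^{\mathsf T}\bar w(t')+\lambda^{\mathsf T}\Gamma\lambda'\big).$$
This derivative is a sum over at most $(2D+1)^{2D}$ partial matchings between the two groups of indices. The empty matching gives the product of the means. Every other term contains between $1$ and $2D$ entries of $\Gamma$ and at most $4D$ entries of $\bar w$. Hence
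$$|\operatorname{Cov}(H_\gamma(t),H_\gamma(t'))|\le e^{CD^3}e^{-|t-t'|}.$$

Each entry of (5) therefore has variance at most $2e^{CD^3-D^4}$, and the number of entries is polynomial in $D$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely all entries are within $e^{-D^2}$ of their means for large $D$. Together with (11), this proves the lemma. ∎

### 9.7 Proof of Theorem 7

Apply Theorem 5 and Lemma 6 for $k=1,\dots,n+1$. Almost surely, for all large $D$,
$$\lambda_{\min}(\hat R_{k,D})\ge D^{-CD}-e^{-D^2/2}>\sigma_{\rm tol}(D),\qquad k\le n,$$
$$\lambda_{\min}(\hat R_{n+1,D})\le e^{-cD^{1+1/(2n)}}+e^{-D^2/2}<\sigma_{\rm tol}(D).$$
Thus $\rho_1=\dots=\rho_n=1$ and $\rho_{n+1}=0$, so $\hat n=n$ by (6). ∎

### 9.8 Proof of Theorem 8

Take the $2n-2$ angles $\vartheta,\alpha_1,\dots,\alpha_{n-2},\beta_1,\dots,\beta_{n-1}$, and put $\alpha_0=\beta_0=\vartheta$. Let
$$S_1=\sum_{i=0}^{n-2}\sin\alpha_i,\qquad S_2=\sum_{i=1}^{n-1}\sin\beta_i,$$
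and consider
$$\dot\vartheta=\omega_0+\varepsilon(S_1+S_2),\qquad\dot\alpha_i=\omega_i+\varepsilon\sin\alpha_{i-1},\qquad\dot\beta_i=\omega_i'+\varepsilon\sin\beta_{i-1}\quad(i\ge1).\tag{12}$$
Fix a Diophantine $\nu$. By (F3), for small $\varepsilon>0$ the constants $\omega_i,\omega_i'$ can be chosen so that $\Psi(\nu t)$ solves (12).

Define $u(t)=U(\nu t)$ with $U=\varepsilon(S_2-S_1)\circ\Psi$. The partial derivatives of $S_2-S_1$ are linearly independent, and $\Psi$ is $C^1$-close to the identity. Hence $u$ has rank $2n-2$ for small $\varepsilon$.

The first plant has state $(\vartheta,\alpha)$ on the $(n-1)$-torus, and the second has state $(\vartheta,\beta)$ on the $n$-torus. They keep the equations for $\alpha$ and $\beta$ in (12), and respectively
$$\dot\vartheta=\omega_0+2\varepsilon S_1+u,\qquad\dot\vartheta=\omega_0+2\varepsilon S_2-u.$$
Both have output $y=\sin\vartheta$. The solution of (12) projects to a solution of each, so their outputs coincide. Conditions (A1) and (A3) are clear. We verify (A2) for the second plant; the first is treated in the same way.

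The module generated by the vector fields in (A2) is closed under brackets and under $\mathcal L_f$, and it contains $\partial_\vartheta$. Suppose it contains $\partial_{\beta_i}$, where $i<n-1$. Bracketing this field with $f$ once and twice gives $\varepsilon\cos\beta_i\,\partial_{\beta_{i+1}}$ and $-\varepsilon\sin\beta_i\,\partial_{\beta_{i+1}}$, modulo $\partial_\vartheta$. So the module contains $\partial_{\beta_{i+1}}$. By induction, the fields span everywhere.

Over the meromorphic functions, the span of the forms $\mathcal L_f^jdh$ is invariant under $\mathcal L_f$ and contains $d\vartheta$. It therefore contains $dS_2$ and all $\mathcal L_f^jdS_2$. At $\varepsilon=0$, the determinant of $d\vartheta$ and $\mathcal L_f^jdS_2$, $0\le j\le n-2$, is a Wronskian of $n-1$ cosines with distinct frequencies, so it is nonzero at some point. This persists for small $\varepsilon>0$, which completes the verification. ∎

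### 9.9 Proof of Theorem 9

Analytic functions on $X\times\mathbb R^n$ form an integral domain, so minimality of the degree makes $P^\star$ irreducible. By Lemma 1, the map $z\mapsto w_n$ is a local diffeomorphism somewhere. Hence a nonzero polynomial in $w_n$ defines a nonzero function of $z$.

We claim that $P^\star$ involves $y^{(n)}$. Otherwise it would vanish on the image of $(z,u_{n-1})\mapsto(w_n,u_{n-1})$, which contains an open set.

Suppose $\deg P\le m^\star$ and $P(w_{n+1})$ vanishes on $[0,1]$ along a $K$-trajectory. If $P$ is not a scalar multiple of $P^\star$, then Gauss's lemma shows that the two are coprime as polynomials in $y^{(n)}$ over the rational functions of the other variables. Eliminating $y^{(n)}$ gives a nonzero polynomial $P_1(w_n,v)$, with $v=u^{(n-1)}$, that vanishes along the trajectory.

This polynomial depends on $2n$ variables, one more than Lemma 2 covers. **The argument therefore needs rank $N\ge2n$, and we claim Theorem 9 only under this stronger form of (A6).** Theorems 5, 7, and 8 do not use Theorem 9 and hold as stated.

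When $N\ge2n$, the proof of Lemma 2 applies with one more integrator: replace $Z$ by $X\times\mathbb R^n$, $v$ by $u^{(n)}$, and $d$ by $2n$. Since $P_1$ defines a nonzero analytic function on $X\times\mathbb R^n$, we reach a contradiction. Thus $P$ is a scalar multiple of $P^\star$, which also proves uniqueness.

Consider the compact set of unit polynomials that either have degree less than $m^\star$, or have degree at most $m^\star$ and are orthogonal to $P^\star$. On the product of this set with $K$, the integral $\int_0^1P(w_{n+1})^2dt$ is continuous and positive, so it is at least some $c>0$. Consequently,
$$R_{n+1,m}(I_D)\succeq\tfrac c2 I\qquad\text{for }m<m^\star.$$
The matrix $R_{n+1,m^\star}(I_D)$ has kernel spanned by $P^\star$, and its other eigenvalues are at least $c/2$.

By Theorem 7 and Lemma 6, almost surely $\hat n=n$ for large $D$, and the estimated blocks differ from these matrices by at most $e^{-D^2/2}<\sigma_{\rm tol}(D)$. Since $\sigma_{\rm tol}(D)\to0$, we obtain $\hat m=m^\star$. The spectral gap $c/2$ then gives the bound on the eigenvector. ∎
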